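# Adaptive Testing Beyond the Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in adaptive data analysis is how many hypothesis tests one sample can support. Suppose that each test errs with probability at most $\delta$ on $n$ fresh observations, and is chosen after the outcomes of the earlier tests are known. A union bound allows about $\log(1/\delta)$ such tests. Quadratically more are possible for statistics whose concentration comes from low worst-case sensitivity. For arbitrary tests, and for arbitrary concentrated statistics, known methods stop at the linear bound.

We show that for i.i.d. data the quadratic bound needs no assumption on the tests. A sample of size $1.01n+O(\log(1/\delta))$ supports $\Omega(\log^2(1/\delta))$ adaptively chosen tests. Consequently, $k$ adaptively chosen $\sigma$-subgaussian statistics of $n$ observations can be estimated to error $O(\sigma k^{1/4})$ from $O(n+\sqrt k)$ observations.

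We also prove matching lower bounds. For $e^{-n/2}\le\delta\le1/3$, the sample complexity of $k$ adaptive tests is $\Theta(n+n\sqrt k/\log(1/\delta))$, while with exactly $n$ observations the union bound is optimal. Testing the uniformity of $k$ adaptively chosen $d$-valued features at constant distance takes $\Theta(\sqrt d\,k^{1/4}+\sqrt k)$ observations.

## 1 Introduction

Adaptive data analysis [9, 12] studies how to keep conclusions valid when the questions asked of a dataset depend on earlier answers. For averages of bounded functions, the dependence on the number of questions is well understood. At constant accuracy, $N$ observations support about $N^2$ adaptive queries [9, 2], and no more on large domains [23]. Reporting empirical averages supports only about $N$.

Many analyses are not averages. A scientist may test whether a feature is uniformly distributed, revise the feature in light of the outcome, and then test it for independence from a label. The guarantee for each such procedure is only that it rarely errs on fresh data. We take this guarantee as our sole assumption.

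**Definition 1.1 (Decided Test).** A test of size $n$ is a function $T:\mathcal X^n\to[0,1]$, giving the probability that a procedure outputs $1$. For $\delta\le1/3$, it is *$\delta$-decided* under a distribution $P$, with *verdict* $b\in\{0,1\}$, if $\mathbb E_{P^n}|T-b|\le\delta$.

A tester whose two error probabilities are at most $\delta$ is decided whenever $P$ satisfies its null or its alternative hypothesis. The analyst may also submit undecided tests. Any answer to these is acceptable, but the answers can leak information about the sample.

**Definition 1.2 (Adaptive Testing).** A mechanism receives $S\sim P^N$ for an unknown $P$. In round $t=1,\dots,k$, an analyst who knows $P$ and the earlier answers submits a test $T_t$ of size $n$, and the mechanism answers with a bit. The mechanism solves *$(n,k,\delta,\beta)$-adaptive testing* if, for every $P$ and every analyst, with probability at least $1-\beta$ all submitted $\delta$-decided tests are answered with their verdicts.

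Two general solutions are known, stated here for constant $\beta$.

- A deterministic analyst can ask fewer than $2^k$ different tests over all executions. A union bound [8], combined with majority voting, gives $N=O(n+nk/\log(1/\delta))$.
- Running each test on small subsamples gives $N=\tilde O(n\sqrt k)$ [10, 3], however small $\delta$ is.

With $N=O(n)$, neither supports more than $O(\log(1/\delta))$ tests.

The same obstacle appears for real-valued statistics. Bassily and Freund [1] proposed to base adaptive validity on concentration in place of sensitivity, and obtained a linear number of queries. Rapoport, Cohen and Stemmer [18] proved that this *linear barrier* is inherent for noise-addition mechanisms on correlated data. They concluded that passing it requires more structure or a different kind of mechanism. To our knowledge, the question has remained open for arbitrary statistics even when the data are independent: does concentration alone support quadratically many adaptive queries? We settle this case, and determine the sample complexity up to constant factors.

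### 1.1 Relationship with Low-Sensitivity Queries

Bassily et al. [2] estimate $k$ adaptive statistics of sensitivity $1$ to error $\tilde O(\sqrt N k^{1/4})$. This is the desired scale when the statistic fluctuates by about $\sqrt N$, but good test statistics often fluctuate far less. For example, when testing uniformity on $[d]$ at constant distance with $N\le d$, the number of repeated observations has an expectation gap of order $N^2/d$. The low-sensitivity bound then asks for $N\approx d^{2/3}k^{1/6}$, although a single test needs only $\sqrt d$ observations.

Max-information bounds [19] apply to arbitrary tests, but they also grow with $N$. Russo and Zou [20] obtain error of order $\sigma k^{1/4}$ without a sensitivity bound, under the assumption that all the statistics are jointly Gaussian.

### 1.2 Our Results

Throughout, $\beta\in(0,1/2]$ and
$$\Lambda=\sqrt{k\log(2/\beta)}+\log^3(2/\beta).$$
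For constant $\beta$ we have $\Lambda=\Theta(\sqrt k)$.

**Theorem 1.3 (Adaptive Testing Upper Bound).**

1. For every $\zeta\in(0,1]$ there is $C=O(\zeta^{-6})$ such that, if $\log(1/\delta)\ge C\Lambda$, Algorithm 1 solves $(n,k,\delta,\beta)$-adaptive testing with any $N\ge(1+\zeta)n+C\Lambda$.
2. For every $\delta\le1/3$, the problem can be solved with $N=O\big(n+\Lambda+n\Lambda/\log(1/\delta)\big)$.

The second bound is optimal for constant $\beta$. The spare observations in the first bound cannot be removed altogether.

**Theorem 1.4 (Adaptive Testing Lower Bound).** Let $\beta=1/3$ and $\delta\le1/3$. On a suitable finite domain, every mechanism that solves $(n,k,\delta,\beta)$-adaptive testing satisfies the following.

1. If $\delta\ge e^{-n/2}$, then $N=\Omega\big(n+n\sqrt k/\log(1/\delta)\big)$.
2. If $N=n$, then $k=O(\log(1/\delta))$.

The upper bound extends to estimation. A query $q:\mathcal X^n\to\mathbb R$ is *$(\alpha,\delta)$-concentrated around $\mu$* if $\Pr_{P^n}[|q-\mu|>\alpha]\le\delta$. Neither its range nor its sensitivity is restricted.

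**Theorem 1.5 (Concentrated Queries).** Suppose that the analyst adaptively submits $k$ pairs $(q_t,\alpha_t)$, where $q_t$ is $(\alpha_t,\delta)$-concentrated around some $\mu_t$. With either sample size of Theorem 1.3, up to a change of the constants $C$ and $O(\cdot)$, a mechanism estimates every $\mu_t$ to within $4\alpha_t$ with probability at least $1-\beta$.

For $\sigma$-subgaussian queries with known $\sigma$, we may take $\delta=e^{-C\Lambda}$ and $\alpha_t=O(\sigma\sqrt\Lambda)$. For constant $\beta$, this gives error $O(\sigma k^{1/4})$ from $O(n+\sqrt k)$ observations.

Finally, consider *adaptive uniformity testing*. The analyst submits features $g_t:\mathcal X\to[d]$. For $X\sim P$, the mechanism must answer $0$ if $g_t(X)$ is uniform, and $1$ if its law is at total variation distance at least $\varepsilon$ from uniform.

**Theorem 1.6 (Adaptive Uniformity Testing).** With probability $1-\beta$, all $k$ features can be tested correctly using $N=O\big((\sqrt{d\Lambda}+\Lambda)/\varepsilon^2\big)$ observations and one pass over the sample per feature. For $\beta=1/3$, even $d$ and $\varepsilon\le1/4$, every mechanism needs $N=\Omega(\sqrt d\,k^{1/4}+\sqrt k)$.

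For instance, at $k=\sqrt d$ and constant $\varepsilon$, the sample complexity is $\Theta(d^{5/8})$. The bounds of [10] and [2] both give $\tilde O(d^{3/4})$.

**Remark 1.7.** Theorem 1.3 lets us substitute $\sqrt k$ for $\log(1/\delta)$ in any high-confidence sample bound, at an additive cost of $O(\sqrt k)$. With the closeness tester of [6], $k$ adaptive closeness tests on $[d]$ take
$$O\big(d^{2/3}k^{1/6}\varepsilon^{-4/3}+(\sqrt d\,k^{1/4}+\sqrt k)\varepsilon^{-2}\big)$$
observations. The same substitution applies to their independence tester.

### 1.3 Limitations, Discussion, and Future Work

The general mechanism uses a test only as a black box, but evaluates it $2^{O(\Lambda)}$ times for fixed $\zeta$ (Appendix C.3). We give an efficient version only for uniformity testing. We have not optimized constants, and we do not claim optimal dependence on $\beta$ or $\varepsilon$.

Independence is essential to our proof, so the results do not cover the correlated data allowed in [1, 18]. Our lower bounds use large domains, as in [23]. It would be interesting to know how the transition from linear to quadratic occurs when $N-n=o(n)$.

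### 1.4 Technical Overview

**Barriers for Sensitivity-Based Arguments.** Write $L\approx\log(1/\delta)$. Suppose that we replace a test by a score that is near its verdict and has sensitivity $1/L$. The bound of [2] then gives error about $\sqrt N k^{1/4}/L$, which is useless when $N\gg L^2$. It charges every observation for the largest possible influence. We need the *sum* of the squared influences to be at most $1/L$ as well. We ask for this on every sample, since an adaptive analyst steers toward tests for which the actual sample is atypical.

**Doubly Averaged Statistic.** Averaging over subsamples is a standard way to gain stability [22]. The logarithm of such an average has one-sided control: deleting a point cannot raise it much, but can lower it drastically. We therefore take an arithmetic mean over subsamples, followed by a *harmonic* mean over larger subsamples. The logarithm of the result has bounded influences in both directions. Pinsker's inequality, applied to the weights in the harmonic mean, bounds the sum of their squares independently of $N$.

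The construction resembles the double envelope of Lasry and Lions [14]. Averaging a score with one-sided stability over subsamples is also used to obtain privacy in [24].

**Controlling the Posterior.** We answer by randomized rounding of the score. Each answer reveals about $1/L$ nats, while making an event of probability $e^{-L}$ likely takes about $L$ nats. This allows $L^2$ answers.

The accounting uses leave-one-out relative entropy, following Feldman and Steinke [11], and the posterior viewpoint of Jung et al. [13]. A potential function upgrades it to a high-probability bound. To avoid a logarithmic loss in $k$, our rounding rule steepens near its endpoints, in the spirit of the bounded noise of Dagan and Kur [5].

**Sample Complexity Lower Bound.** We use interactive fingerprinting codes [23], which defeat a mechanism that knows $m$ secret keys in $O(m^2)$ rounds. The work lies in arranging that a large sample exposes few keys. For uniformity testing we split each key between two individuals, so that $N$ observations expose only about $N^2/d$ keys.

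## 2 Preliminaries

Logarithms are natural, all functions are measurable, and $[N]=\{1,\dots,N\}$. We write $[x]_a^b$ for $x$ clipped to $[a,b]$, and $\phi(x)=e^x-1-x\ge0$. For $f>0$, let $\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb E f\log\mathbb E f$. We use four standard facts [4, Chapters 4 and 6].

- **(F1)** If $Q$ is a product measure, then $\mathrm{KL}(\nu\|Q)\ge\sum_i\mathrm{KL}(\nu_i\|Q_i)$, where $\nu_i,Q_i$ are the marginals.
- **(F2)** $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\ge2(x-y)^2$.
- **(F3)** For every event $E$, $\mathrm{KL}(\nu\|Q)\ge\nu(E)\log(1/Q(E))-\log2$.
- **(F4)** Under a product measure, if $f,f_1,\dots,f_N>0$ and $f_i$ does not depend on coordinate $i$, then $\operatorname{Ent}(f)\le\sum_i\mathbb E\big[f\,\phi(\log(f_i/f))\big]$.

A *score* is a function $F:\mathcal X^N\to\mathbb R$.

**Definition 2.1 (Stable and Decided Scores).** A score $F$ is *$L$-stable* if there are functions $F^{(i)}$, with $F^{(i)}$ not depending on coordinate $i$, such that for every $s\in\mathcal X^N$,
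$$\max_i|F(s)-F^{(i)}(s)|\le\frac1L,\qquad\sum_{i=1}^N\big(F(s)-F^{(i)}(s)\big)^2\le\frac1L.$$
It has *verdict $0$* if $\Pr_{P^N}[F>1/3]\le e^{-L}$, and *verdict $1$* if $\Pr_{P^N}[F<2/3]\le e^{-L}$.

## 3 Adaptive Testing Algorithm

**Algorithm Overview.** The algorithm converts each test into a stable score and rounds that score at random. Set
$$p=\lceil\log(2/\beta)\rceil,\qquad B=\log(6k/\beta),\qquad L=2\cdot10^4\big(\sqrt{kp}+p(1+B^2)\big).\tag{1}$$
Since $p\log^2k\le p^3+\log^3k$ and $\log^3k=O(\sqrt k)$, we have $L=O(\Lambda)$. The rounding rule is given by
$$\theta(x)=\tan\!\big(\arctan(B)\,[6x-3]_{-1}^{1}\big),\qquad h_1(x)=\frac1{1+e^{-\theta(x)}},\qquad h_0=1-h_1.\tag{2}$$

Let $\gamma=\zeta/6$ and $\lambda=L/\gamma^4$. For $U\subseteq[N]$, let $\mathrm{Sub}(U)$ be the law of the subset obtained by deleting each element of $U$ independently with probability $\gamma$. For $s\in\mathcal X^N$ and $I\subseteq[N]$, let $T(s_I)$ be the value of $T$ on the first $n$ entries indexed by $I$, or $1/2$ if $|I|<n$. Define
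$$u(J)=e^{-\lambda}+\mathop{\mathbb E}_{I\sim\mathrm{Sub}(J)}T(s_I),\qquad W(U)=\mathop{\mathbb E}_{J\sim\mathrm{Sub}(U)}\frac1{u(J)},\qquad F_T(s)=1-\frac{\log W([N])}{\lambda}.\tag{3}$$

> **Algorithm 1: AdaptiveTester**
>
> **Input:** A sample $S\in\mathcal X^N$. **Parameters:** $k,\beta,\zeta$.
>
> For $t=1,\dots,k$:
> 1. Receive the test $T_t$.
> 2. Compute the score $x_t=F_{T_t}(S)$ by (3).
> 3. Answer $1$ with probability $h_1(x_t)$ and $0$ otherwise, using fresh randomness.

*Proof of Theorem 1.3.* We first show that the score is stable for every test, and close to the verdict for a decided test.

**Lemma 3.1 (Stability).** For every test $T$, the score $F_T$ is $L$-stable.

*Proof.* Fix $s$. Write $W=W([N])$, $W_i=W([N]\setminus\{i\})$ and $r_i=W_i/W$. The function $F^{(i)}=1-\lambda^{-1}\log W_i$ does not depend on $s_i$, and $F_T-F^{(i)}=\lambda^{-1}\log r_i$.

For $i\notin J$, a draw from $\mathrm{Sub}(J\cup\{i\})$ omits $i$ with probability $\gamma$, and then has law $\mathrm{Sub}(J)$. Since $T\ge0$, this gives $u(J\cup\{i\})\ge\gamma u(J)$. Now
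$$W=\gamma W_i+(1-\gamma)\mathop{\mathbb E}_{J\sim\mathrm{Sub}([N]\setminus\{i\})}\frac1{u(J\cup\{i\})},$$
so $\gamma W_i\le W\le W_i/\gamma$. Thus $r_i\in[\gamma,1/\gamma]$ and $|F_T-F^{(i)}|\le\lambda^{-1}\log(1/\gamma)\le1/L$.

Let $\nu$ be the distribution of $J$ with density $1/(u(J)W)$ relative to $\mathrm{Sub}([N])$. Since $e^{-\lambda}\le u\le2$, this density is at most $2e^\lambda$. Hence $\mathrm{KL}(\nu\|\mathrm{Sub}([N]))\le2\lambda$. Also $\nu(i\notin J)=\gamma r_i$, so (F1) and (F2) give
$$\sum_i2\gamma^2(r_i-1)^2\le2\lambda.$$
For $r\ge\gamma$ we have $|\log r|\le|r-1|/\gamma$. Therefore $\sum_i(F_T-F^{(i)})^2\le1/(\lambda\gamma^4)=1/L$. ∎

**Lemma 3.2 (Accuracy).** Let $\delta\le e^{-2\lambda}$ and $N\ge\max\{(1+6\gamma)n,\lambda/\gamma^2\}$. If $T$ is $\delta$-decided with verdict $b$, then $\Pr_{P^N}[|F_T-b|>1/6]\le2e^{-\lambda}$.

*Proof.* Draw $J\sim\mathrm{Sub}([N])$ and then $I\sim\mathrm{Sub}(J)$. The size of $I$ is binomial with mean at least $(1-2\gamma)N$. As $\gamma\le1/6$, we have $n\le(1-3\gamma)N$. Hoeffding's inequality gives $\Pr[|I|<n]\le e^{-2\gamma^2N}\le e^{-2\lambda}$.

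Let $z(s)=\mathbb E_{J,I}|T(s_I)-b|$. Then $\mathbb E z(S)\le\delta+e^{-2\lambda}\le2e^{-2\lambda}$. By Markov's inequality, $z(S)\le e^{-\lambda}$ except with probability $2e^{-\lambda}$. Assume that this bound holds, and recall that $1/2\le W\le e^\lambda$ always.

If $b=0$, then $\mathbb E_Ju(J)\le2e^{-\lambda}$, and Jensen's inequality gives $W\ge e^\lambda/2$. If $b=1$, then Markov's inequality gives $\Pr_J[u(J)<1/2]\le2e^{-\lambda}$, so $W\le2+2e^{-\lambda}e^\lambda=4$. In both cases $|F_T-b|\le(\log4)/\lambda\le1/6$. ∎

The next statement handles adaptivity. It applies to any stable scores. Call round $t$ a *slip* if its score is at most $1/3$ and the answer is $1$, or its score is at least $2/3$ and the answer is $0$.

**Proposition 3.3 (Reuse of Stable Scores).** Let $S\sim P^N$. Suppose that an analyst adaptively submits $L$-stable scores $F_1,\dots,F_k$ and receives answers $A_t\sim\mathrm{Ber}(h_1(F_t(S)))$, with parameters as in (1) and (2). With probability at least $1-\beta$, no round is a slip and every score that has a verdict is answered with it.

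*Proof.* By conditioning on the analyst's coins, we may assume that $F_t$ and the functions $F_t^{(i)}$ are determined by the earlier answers. For $a\in\{0,1\}^k$, define
$$f(s,a)=\prod_th_{a_t}(F_t(s)),\qquad f_i(s,a)=\prod_th_{a_t}(F_t^{(i)}(s)),\qquad\Gamma(s,a)=\sum_i\phi\Big(\log\frac{f_i(s,a)}{f(s,a)}\Big).$$
Here $f(s,a)=\Pr[A=a\mid S=s]$, and $f_i$ does not depend on $s_i$. Let $D(a)$ be the relative entropy of the law of $S$ given $A=a$ with respect to $P^N$. By (F4),
$$D(a)=\frac{\operatorname{Ent}(f(\cdot,a))}{\mathbb Ef(S,a)}\le\mathbb E[\Gamma(S,A)\mid A=a].\tag{4}$$
We use the following bound, proved in Appendix A.

**Lemma 3.4 (Moment Bound).** For every $s$, $\ \mathbb E[\Gamma(s,A)^p\mid S=s]\le(L/16)^p$.

By (4), Jensen's inequality and Markov's inequality,
$$\Pr[D(A)>L/4]\le4^{-p}\le\beta/2.$$
Each round is a slip with probability at most $e^{-B}$. Thus the event $\mathcal S$ that some round is a slip has probability at most $\beta/6$. It follows that $\Pr[\mathcal S\mid A]>1/2$ with probability at most $\beta/3$. Altogether, with probability at least $1-\beta$, there is no slip and the realized transcript $a$ satisfies
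$$D(a)\le L/4,\qquad\Pr[\mathcal S\mid A=a]\le1/2.$$

We claim that such a transcript has no wrong answer. Suppose that $F_t$ has verdict $0$ and $a_t=1$; the other case is symmetric. The set $E=\{s:F_t(s)>1/3\}$ is determined by $a$ and satisfies $P^N(E)\le e^{-L}$. Given $A=a$, either $S\in E$ or round $t$ is a slip. Hence $\Pr[S\in E\mid A=a]\ge1/2$. By (F3), $D(a)\ge L/2-\log2>L/4$, a contradiction. ∎

We can now conclude. Since $2\lambda\le\lambda/\gamma^2=O(\zeta^{-6}\Lambda)$, the assumptions of Part 1 imply those of Lemma 3.2. Every submitted test gives an $L$-stable score, and every decided test gives a score with the same verdict. Proposition 3.3 proves Part 1.

For Part 2, replace each test by the majority of an odd number $r$ of runs on disjoint blocks. A $\delta$-decided test then has error at most $(4\delta(1-\delta))^{r/2}\le\delta^{r/20}$, using $\delta\le1/3$. Take $r=O(1+\Lambda/\log(1/\delta))$ and apply Part 1 with $\zeta=1$ to these tests of size $rn$. ∎

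## 4 Lower Bound for Adaptive Testing

The bounds that involve $k$ all come from the following game. There are $M$ users, and user $j$ has an independent uniform key $\kappa_j\in\{0,1\}^k$. In round $t$ the analyst chooses $x_t\in\{0,1\}^M$ and announces the bits
$$y_{t,j}=x_{t,j}\oplus\kappa_{j,t},\qquad j\in[M].$$
A responder answers with one bit. It knows the keys of a fixed set of *exposed* users, and otherwise sees only the announcements. Write $|x_t|$ for the number of ones in $x_t$.

**Proposition 4.1 (Tracing).** There are constants $\eta_0\in(0,1/4]$ and $C_1\ge2$ with the following property. Let $\eta\le\eta_0$, $m\ge1$, $M\ge C_1m/\eta$ and $k\ge C_1m^2\log(1/\eta)$. There is an analyst such that, against any responder with at most $m$ exposed users, with probability at least $0.99$ some round has either

- $x_t=0$ and answer $1$, or
- $|x_t|\ge(1-2\eta)M$ and answer $0$.

This is a reformulation of a theorem of Steinke and Ullman [23]; see Appendix B.1.

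In each application, an observation consists of an identity and some key material. We condition on the identities in the sample, which are independent of the keys and determine the exposed users. If the expected number of exposed users is at most $m/10$, Markov's inequality shows that a wrong answer occurs with probability at least $0.9\cdot0.99>1/3$. Averaging over the key material then gives a fixed distribution $P$ on which the mechanism fails.

*Proof of Theorem 1.4.* **The bound $N\ge n$.** We use secret sharing [21]. Take a finite field with more than $1+n^2/\delta$ elements, a uniform bit $b$, and a uniform polynomial $g$ of degree less than $n$ with $g(0)=b$. Let $P$ be the law of $(v,g(v))$ for a uniform nonzero $v$. Interpolation is a $\delta$-decided test of size $n$ with verdict $b$. Fewer than $n$ observations are independent of $b$, so a mechanism using them errs with probability $1/2$.

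**The dependence on $k$.** Take $\eta=\eta_0$, $M$ large, and
$$m=\Big\lfloor\sqrt{k/(C_1\log(1/\eta_0))}\Big\rfloor.\tag{5}$$
If $m=0$, then $k=O(1)$ and the previous bound suffices. Otherwise let $\tau=2\log(1/\delta)/n\le1$. An observation is $(j,\kappa_j)$ for a uniform $j$ with probability $\tau$, and a blank symbol otherwise.

The test $T_t$ outputs $1$ if one of its observations $(j,\kappa)$ has $t$-th key bit different from $y_{t,j}$. Its description depends only on the announcement. If $x_t=0$, it always outputs $0$. If $|x_t|\ge M/2$, it outputs $0$ with probability at most $(1-\tau/2)^n\le\delta$. The sample exposes at most $\tau N$ users in expectation. Hence $N>m/(10\tau)$, which proves Part 1.

**The case $N=n$.** Let the users be the $n$-element subsets of a population $[K]$. Split the key of each user into $n$ uniform shares whose XOR is the key, one for each member. An observation is a uniform individual together with all of its shares.

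On $n$ distinct individuals, who together form a user $j$, the test $T_t$ reconstructs $\kappa_j$ and outputs $y_{t,j}\oplus\kappa_{j,t}=x_{t,j}$. On other inputs it outputs $0$. Let $\eta=\min\{\eta_0,\delta/4\}$, and take $K$ so large that $n^2/K\le\delta/2$ and $\binom Kn\ge C_1/\eta$. The test has verdict $0$ when $x_t=0$, and verdict $1$ when $|x_t|\ge(1-2\eta)M$.

A sample of size $n$ contains all the shares of at most one user, and incomplete sets of shares are independent of the keys. By Proposition 4.1 with $m=1$, the mechanism fails once $k\ge C_1\log(1/\eta)$. This proves Part 2. ∎

## A Omitted Proofs for Adaptive Testing Upper Bound

### A.1 Smoothness of the Rounding Rule

**Lemma A.1.** For $b\in\{0,1\}$, let $w_b(x)=100(1-h_b(x))(1+\theta(x)^2)$. Then:

1. $|\log h_b(y)-\log h_b(x)|\le w_b(x)|y-x|$ whenever $|y-x|\le1/L$;
2. $w_b(x)\le L/(50p)$;
3. $\sum_bh_b(x)w_b(x)^2\le6\cdot10^4$.

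*Proof.* The function $\theta$ is Lipschitz, with $|\theta|\le B$ and $|\theta'|\le3\pi(1+\theta^2)\le10(1+\theta^2)$ almost everywhere. Since $L\ge10(1+B^2)$, every $z$ between $x$ and $y$ satisfies $|\theta(z)-\theta(x)|\le1$. It follows that
$$1+\theta(z)^2\le3(1+\theta(x)^2),\qquad1-h_b(z)\le e\,(1-h_b(x)).$$
The second inequality holds because $\log(1-h_b)$ is $1$-Lipschitz as a function of $\theta$. Now $|(\log h_b)'|=(1-h_b)|\theta'|$ and $30e<100$, which proves Part 1.

Part 2 follows from $w_b\le100(1+B^2)$ and (1). For Part 3, we have $\sum_bh_b(1-h_b)^2=h_0h_1\le e^{-|\theta|}$. On $v\ge0$, the function $e^{-v}(1+v^2)^2$ is largest at $v=2+\sqrt3$, where it is less than $6$. ∎

### A.2 Proof of Lemma 3.4

We use two elementary facts:
$$\phi(\ell+\xi)-\phi(\ell)=(e^\ell-1)(e^\xi-1)+\phi(\xi),\tag{6}$$
$$|e^\ell-1|\le\sqrt{2\phi(\ell)}+\phi(\ell).\tag{7}$$
The first follows by expanding. For the second, if $\ell\ge0$, use $e^\ell-1=\ell+\phi(\ell)$ and $\phi(\ell)\ge\ell^2/2$. If $\ell<0$, put $v=1-e^\ell$ and use $\phi(\ell)=-v-\log(1-v)\ge v^2/2$.

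Condition on $S=s$ throughout. Define
$$\ell_{t,i}=\sum_{j\le t}\log\frac{h_{A_j}(F_j^{(i)}(s))}{h_{A_j}(F_j(s))},\qquad\Phi_t=\frac L{32}+\sum_i\phi(\ell_{t,i}).$$
Then $\Phi_0=L/32$ and $\Gamma(s,A)\le\Phi_k$.

Fix $t$ and condition on the first $t-1$ answers. The following quantities are now fixed:
$$\Phi=\Phi_{t-1},\qquad\ell_i=\ell_{t-1,i},\qquad\Delta_i=|F_t(s)-F_t^{(i)}(s)|.$$
The quantities $\xi_i=\ell_{t,i}-\ell_i$ and $w=w_{A_t}(F_t(s))$ depend on $A_t$. By (6),
$$\Phi_t-\Phi=\underbrace{\sum_i(e^{\ell_i}-1)(e^{\xi_i}-1)}_{Q_1}+\underbrace{\sum_i\phi(\xi_i)}_{Q_2}.$$
Since $\mathbb Ee^{\xi_i}=\sum_bh_b(F_t^{(i)}(s))=1$, we have $\mathbb EQ_1=0$.

By Lemma A.1, $|\xi_i|\le w\Delta_i\le1$. Hence $|e^{\xi_i}-1|\le2w\Delta_i$ and $\phi(\xi_i)\le w^2\Delta_i^2$. Using (7), Cauchy–Schwarz, stability, and $\Phi\ge L/32$, we obtain
$$|Q_1|\le2w\sum_i\Delta_i\Big(\sqrt{2\phi(\ell_i)}+\phi(\ell_i)\Big)\le2w\Big(\sqrt{\frac{2\Phi}L}+\frac\Phi L\Big)\le\frac{18w}L\,\Phi,$$
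$$0\le Q_2\le\frac{w^2}L\le\frac{32w^2}{L^2}\,\Phi.$$

Thus $Z=\Phi_t/\Phi-1$ satisfies $|Z|\le50w/L\le1/p$ and $\mathbb EZ\le32\,\mathbb Ew^2/L^2$. Since $(1+Z)^p\le e^{pZ}\le1+pZ+p^2Z^2$, Part 3 of Lemma A.1 gives
$$\mathbb E(1+Z)^p\le1+\frac{(32p+2500p^2)\cdot6\cdot10^4}{L^2}\le\exp\Big(\frac{2\cdot10^8p^2}{L^2}\Big).$$
Iterating over the $k$ rounds and using $L^2\ge4\cdot10^8kp$, we conclude that
$$\mathbb E\Phi_k^p\le(L/32)^pe^{p/2}\le(L/16)^p.\qquad∎$$

## B Omitted Proofs for Adaptive Testing Lower Bound

### B.1 Proof of Proposition 4.1

An interactive fingerprinting code for $M$ users plays against a hidden coalition of $m$ users. In each round it chooses a column in $\{0,1\}^M$. The coalition sees the entries of its members who have not yet been accused, and answers with a bit. The code may then accuse further users.

**Theorem B.1 ([23, Theorem 2.2], with robustness parameter $0$).** For $1\le m\le M$ and $\eta\in(0,1/2)$, there is a code with $O(m^2\log(1/\eta))$ rounds such that, against every coalition, the following both hold except with probability $2^{-\Omega(\eta(M-m))}+\eta^{\Omega(m)}$.

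- In some round, the answer differs from every entry of the column.
- At most $\eta(M-m)$ users outside the coalition are accused.

For small enough $\eta_0$ and large enough $C_1$, the code has at most $k$ rounds and fails with probability at most $0.01$. The analyst runs the code and obtains $x_t$ from its column by setting the entries of accused users to $0$. It uses $x_t=0$ in any remaining rounds.

Enlarge the exposed set to a coalition of size $m$. This coalition can simulate the responder. It draws keys for its members and computes their announced bits, since it knows their entries of $x_t$. For every other user it supplies a fresh uniform bit. Each key bit is used only once, so the columns, announcements and answers have the same joint law as in the real game.

By Theorem B.1, with probability at least $0.99$ some constant column receives the opposite answer, and at most $m+\eta M\le2\eta M$ users are accused. An all-zero column gives $x_t=0$. An all-one column gives $|x_t|\ge(1-2\eta)M$. ∎

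### B.2 Proof of the Lower Bound in Theorem 1.6

Take $\eta=\eta_0$ and $m$ as in (5). If $m=0$, the claim is the $\Omega(\sqrt d)$ lower bound for a single test [17]. Assume that $m\ge1$.

**The term $\sqrt k$.** Take $M$ large. An observation is $(j,\kappa_j,v)$, where $j\in[M]$ and $v\in[d]$ are independent and uniform. The feature $g_t$ decrypts $x_{t,j}$. It outputs $v$ if this bit is $0$, and outputs $1$ otherwise. Its distance from uniform is $(1-1/d)|x_t|/M$. This is $0$ if $x_t=0$, and at least $1/4$ if $|x_t|\ge M/2$. At most $N$ users are exposed, so $N>m$.

**The term $\sqrt d\,k^{1/4}$.** If $d/2<C_1m/\eta_0$, then $\sqrt{dm}=O(m)$ and the previous bound suffices. Otherwise take $M=d/2$, and split each key into two uniform shares, $\kappa_j=\kappa_j^0\oplus\kappa_j^1$. Let $P$ be uniform on the $d$ individuals $(j,b,\kappa_j^b)$, where $j\in[M]$ and $b\in\{0,1\}$.

Identify $[d]$ with $[M]\times\{0,1\}$. For a share $\omega\in\{0,1\}^k$, set
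$$g_t(j,0,\omega)=(j,\omega_t),\qquad g_t(j,1,\omega)=(j,\omega_t\oplus y_{t,j}\oplus1).$$
The two individuals of user $j$ receive different values if $x_{t,j}=0$, and the same value otherwise. The distance from uniform is therefore $|x_t|/d$. Again this is $0$ if $x_t=0$, and at least $1/4$ if $|x_t|\ge M/2$.

A user is exposed only when both of its individuals are sampled. Two given observations form such a pair with probability $1/d$. The expected number of exposed users is thus at most $N^2/(2d)$, which forces $N^2>md/5$. ∎

## C Further Discussion and Omitted Proofs

### C.1 Concentrated Queries

*Proof of Theorem 1.5.* By taking medians over disjoint blocks, it suffices to treat the setting of Part 1 of Theorem 1.3. Use the parameters (1) for $2k$ rounds.

Given $(q,\alpha)$, consider the grids $G_0=10\alpha\mathbb Z$ and $G_1=5\alpha+G_0$. A *cell* of a grid is a half-open interval between consecutive grid points. The mechanism proceeds in two steps.

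1. Run one round of Algorithm 1 on the test $\mathbf 1\{\operatorname{dist}(q,G_0)\le2\alpha\}$, obtaining a bit $b$.
2. Among the cells $H$ of $G_b$, find one maximizing $F_{\mathbf 1\{q\in H\}}(S)$, and output its midpoint.

The maximum exists, because all but finitely many cells contain none of the values $q(S_I)$, and those cells have equal scores.

Step 2 uses no noise, so we analyze it through an auxiliary analyst who knows $\mu$. This analyst submits the score from Step 1, receives $b$, and finds the cell $H^*$ of $G_b$ that contains $\mu$. It then submits
$$F^*=\frac13+\frac12\big(F_{\mathbf 1\{q\in H^*\}}-F_{\mathbf 1\{q\notin H^*\}}\big),$$
and passes the midpoint of $H^*$ to the original analyst. By Lemma 3.1 and the triangle inequality, $F^*$ is $L$-stable. The conclusion of Proposition 3.3 therefore holds for the auxiliary analyst with probability at least $1-\beta$. We work on this event.

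If $\operatorname{dist}(\mu,G_0)\le\alpha$, the test in Step 1 has verdict $1$. If $\operatorname{dist}(\mu,G_0)>3\alpha$, it has verdict $0$. Since $\operatorname{dist}(\mu,G_0)+\operatorname{dist}(\mu,G_1)=5\alpha$, either answer implies $\operatorname{dist}(\mu,G_b)>\alpha$. Thus $[\mu-\alpha,\mu+\alpha]\subseteq H^*$, and the midpoint of $H^*$ is within $4\alpha$ of $\mu$.

The two tests in $F^*$ are then $\delta$-decided, with verdicts $1$ and $0$. By Lemma 3.2, $\Pr_{P^N}[F^*<2/3]\le4e^{-\lambda}\le e^{-L}$. So $F^*$ has verdict $1$ and is answered with $1$. As there is no slip, $F^*(S)>1/3$. By (3), the score $F_T$ is nondecreasing in $T$. Hence every other cell $H$ satisfies
$$F_{\mathbf 1\{q\in H\}}(S)\le F_{\mathbf 1\{q\notin H^*\}}(S)<F_{\mathbf 1\{q\in H^*\}}(S),$$
and Step 2 would select $H^*$.

Finally, couple the real and auxiliary executions by using the same sample, the same analyst coins, and the same coins in Step 1. On the event above, induction on the rounds shows that they produce the same queries and estimates. ∎

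### C.2 Efficient Adaptive Uniformity Testing

For uniformity testing, a stable score can be computed directly. Let $X_v$ count the observations whose feature value is $v$, and let $\hat D=\frac12\sum_v|X_v/N-1/d|$. We use two published results.

**Expectation gap [7, Lemma 4].** There is a constant $c\in(0,1]$ such that, for $N\ge6$ and $d\ge2$, the mean of $\hat D$ under any distribution $\varepsilon$-far from uniform exceeds its mean under the uniform distribution by at least
$$R=c\min\big\{\varepsilon^2N^2/d^2,\ \varepsilon^2\sqrt{N/d},\ \varepsilon\big\}.$$

**Self-bounding concentration [16].** Let $Y\ge0$ be a function of independent variables. Suppose that there are functions $Y^{(i)}$, not depending on coordinate $i$, with $0\le Y-Y^{(i)}\le1$ and $\sum_i(Y-Y^{(i)})\le2Y$. Then each of $\Pr[Y\ge\mathbb EY+x]$ and $\Pr[Y\le\mathbb EY-x]$ is at most $\exp(-x^2/(4\mathbb EY+4x))$.

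Liu and Ye [15] showed that, for $N\le d$, the variance of $\hat D$ is controlled by the expected number of collisions. It is therefore large only when it is safe to reject. We use a version of their observation that holds on every sample.

*Proof of the upper bound in Theorem 1.6.* Choose $N=O((\sqrt{dL}+L)/\varepsilon^2)$ such that
$$c^2\varepsilon^4N^2/d\ge90L,\qquad c^2\varepsilon^2N\ge90L.$$
By Proposition 3.3, it suffices to give an $L$-stable score with verdict $0$ in the uniform case and verdict $1$ in the far case.

**Superlinear case: $N>d$.** Here $NR^2\ge90L$. Write $Z=N\hat D=\sum_v(N/d-X_v)_+$, let $z_0$ be its mean in the uniform case, and set $F=(Z-z_0)/(NR)$. Define $F^{(i)}$ by omitting observation $i$ from the counts, keeping all constants fixed. This changes $Z$ by at most $1$, so both quantities in Definition 2.1 are at most $1/(NR^2)\le1/L$.

Replacing an observation also changes $Z$ by at most $1$. By McDiarmid's inequality, $F$ deviates from its mean by more than $1/3$ in a given direction with probability at most $e^{-2NR^2/9}\le e^{-L}$. Its mean is $0$ in the uniform case and at least $1$ in the far case.

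**Sublinear case: $N\le d$.** Let $Y$ be the number of observations minus the number of distinct feature values. Then $\hat D=(d-N+Y)/d$. Let $Y^{(i)}$ be the same count with observation $i$ omitted. The difference $Y-Y^{(i)}$ indicates whether observation $i$ shares its value with another, so $\sum_i(Y-Y^{(i)})\le2Y$.

Put $V=N^2/d\ge1$ and $G=c\varepsilon^2V\le V$, so that $G^2/V\ge90L$. In the uniform case, $Y$ has mean $y_0\le V$. Define
$$F=\big[(Y-y_0)/G\big]_0^1,\qquad F^{(i)}=\big[(Y^{(i)}-y_0)/G\big]_0^1.$$
Each difference is at most $1/G\le V/G^2\le1/L$. If $Y\ge y_0+G+1$, all differences vanish. Otherwise $Y\le3V$, and their squares sum to at most $6V/G^2\le1/L$. Thus $F$ is $L$-stable.

In the uniform case, the upper tail bound with $x=G/3$ gives $\Pr[F>1/3]\le e^{-G^2/(48V)}\le e^{-L}$. In the far case, $\mathbb EY=y_0+G'$ for some $G'\ge G$. The lower tail bound with $x=G'/3$ gives
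$$\Pr[F<2/3]\le\exp\Big(-\frac{G'^2}{36V+48G'}\Big)\le\exp\Big(-\frac{G^2}{84V}\Big)\le e^{-L}.$$

In both cases the score is computed from the counts in one pass. The constants $z_0$ and $y_0$ depend only on $N$ and $d$. ∎

### C.3 Computing the General Score

Algorithm 1 need not enumerate all subsets. Draw $\lceil e^{6\lambda}\rceil$ sets $J$, and the same number of subsets $I$ for each of them. Replace the expectations in (3) by the empirical averages.

By Hoeffding's inequality, except with probability $O(e^{-\lambda})$, all inner averages have additive error at most $e^{-2\lambda}$, and the average of the exact values $1/u(J)$ has additive error at most $e^{-\lambda}$. Since $u\ge e^{-\lambda}$ and $W\ge1/2$, the score has error $O(e^{-\lambda})$.

Moreover, $|h_1'|\le10e^{-|\theta|}(1+\theta^2)\le10$. The exact and sampled mechanisms can therefore be coupled to agree in all rounds except with probability $O(ke^{-\lambda})\le\beta$. After halving $\beta$, this gives the guarantee of Theorem 1.3 with $e^{O(\lambda)}$ evaluations of each test.
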